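# Game-based coalescence of farsighted agents: the minimax delay for power payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coalescence model of Ma, Du and Zheng, $n$ agents in $\mathbb R^m$ merge through a bimatrix game played by one pair of groups per round. Their agents optimize only the present round, and for power payoffs a fixed fraction of the rounds fails, whichever pairs are chosen. This paper studies completely informed agents who maximize their total payoff with a common discount factor $\delta$. We ask how a coordinator who observes states and strategies should choose the pairs. For power payoffs with exponent $\lambda$, we prove that the least expected number of failed rounds that can be guaranteed, over all initial states and all subgame perfect equilibria, is of order
$$\min\{n,\delta^{-m/\lambda}\}+\frac1{1-\delta}.$$
This holds uniformly in $n\ge2$ and $0\le\delta<1$, with constants depending only on $m$ and the payoffs. One explicit rule attains this order without transfers and without knowing $\delta$ or the payoffs. In fixed dimension, every fixed $\delta\in(0,1)$ therefore permits coalescence in $n+O(1)$ expected rounds, whereas uniformly random pairing takes $\Theta(n^2)$ in the worst case. Upper bounds are also given for a wider class of payoffs.

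## I. Introduction

The time that a population needs to merge into a single group has been studied for random walks [1], [2] and for distributed protocols [3]. In these works the agents obey a prescribed rule. Ma, Du and Zheng [4] asked how to make *rational* agents coalesce. In their model two groups meet, and each decides whether to pay for moving toward the other. The groups play the completely mixed equilibrium of that single encounter. For power payoffs the expected coalescence time is $(n-1)/\hat p$, where the constant $\hat p<1$ depends neither on the states nor on the choice of pairs.

A rational agent also knows that its decision affects its later encounters. Two such agents face a war of attrition [5], in which each waits for the other to move. With more agents, a merger changes the prospects of third parties, and later play can reward or punish an earlier refusal. There are then many equilibria, and a designer cannot choose which one is played. The design question of [4] thus calls for a mechanism that is fast in *every* equilibrium.

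Farsighted coalition formation has a large literature. Gul [6] studies random bilateral meetings with transfers, and Jehiel and Moldovanu [7] show that externalities can delay agreement. Konishi and Ray [8] and Heitzig [9] ask where discounted coalition processes end. In particular, [9] gives conditions for reaching the grand coalition when transfers and mergers of many parties are allowed. In the present model, mergers are bilateral, payoffs come from distances, and there are no transfers. To our knowledge, its optimal delay has not been studied.

We keep the game of [4] and design only the choice of pairs. The coordinator observes states and past strategies, and must choose a pair in every round. The agents have complete information and a common discount factor $\delta$. Our contributions are the following.

- We construct one pairing rule for all $\delta$ and all payoffs satisfying a regularity condition (Assumption 3). For given $\delta>0$, dimension and initial diameter, its expected number of failed rounds is bounded independently of $n$ in every equilibrium. For $\delta$ near one, the bound is $O(1/(1-\delta))$ uniformly in the dimension.
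- For power payoffs, we prove matching lower bounds for all pairing rules. The minimax number of failed rounds has order $\min\{n,\delta^{-m/\lambda}\}+1/(1-\delta)$.
- For power payoffs and fixed $\delta\in(0,1)$, we show that uniform pairing has worst-case expected time $\Theta(n^2)$. We also give a fixed order of meetings with unbounded worst-case time for four agents.

One ingredient of the rule is a reward for an outcome that hardly ever occurs. This idea comes from $k$-implementation [10] and from divide-and-conquer contracts [11], [12], where a principal promises money. Our coordinator can only promise meetings, and the value of a meeting depends on the geometry and on the equilibrium.

Section II recalls the game and two standard facts about equilibria. Section III contains the rule and the main results. Section IV gives two examples, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb P$ for probability and $\mathbb E$ for expectation. We put $H=1/(1-\delta)$, and use the conventions $0^0=1$, $\delta^\infty=0$ and $1/0=\infty$.

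## II. Preliminaries

### A. The coalescence game with farsighted agents

Let $f,g:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be continuous and strictly increasing, with $f(0)=g(0)=0$. They are the cost of moving and the profit of merging. In each round two groups $P_1,P_2$, with states $y_1,y_2$ at distance $\xi$, independently choose cooperation ($C$) or defection ($D$). The game $\mathbb G$ of [4] is Table I with all $X$ and $Y$ terms equal to zero.

**Table I.** Outcomes and payoffs, including continuation payoffs.

| Strategies | Outcome | Payoff of $P_1$ | Payoff of $P_2$ |
|---|---|---|---|
| $(C,C)$ | merge at $(y_1+y_2)/2$ | $g(\xi)-f(\xi/2)+X_{CC}$ | $g(\xi)-f(\xi/2)+X_{CC}$ |
| $(C,D)$ | merge at $y_2$ | $g(\xi)-f(\xi)+X_{CD}$ | $g(\xi)+X_{CD}$ |
| $(D,C)$ | merge at $y_1$ | $g(\xi)+X_{DC}$ | $g(\xi)-f(\xi)+X_{DC}$ |
| $(D,D)$ | the round fails | $Y_1$ | $Y_2$ |

Every member of a playing group receives that group's payoff, and all other agents receive zero. As in [4], two players merge whenever their final states agree, so a round with $\xi=0$ never fails.

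A *pairing rule* chooses $(P_1,P_2)$ in each round from the public past. It may use public lotteries with finitely many outcomes. A *history* records the past and the present pair, and a *profile* assigns a pair of mixed strategies to every history.

Let $u_i(s)$ be the payoff of agent $i$ from $\mathbb G$ in round $s$. Its *value* at a history $h$ of round $t$ is
$$V_i(h)=\mathbb E\Big(\sum_{s\ge t}\delta^{s-t}u_i(s)\,\Big|\,h\Big).$$
Members of one group have the same value, so they agree on the group's objective. The terms $X$ and $Y$ in Table I are the expected later payoffs, discounted to the present round. After a merger they are common to both players.

**Definition 1.** A profile is an *equilibrium* if at every history it prescribes a Nash equilibrium of Table I.

By the one-shot deviation principle, these are the subgame perfect equilibria of the game in which a designated member acts for each group. The behavior studied in [4] is an equilibrium for $\delta=0$.

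### B. Two lemmas on equilibria

States never leave their initial convex hull, so payoffs are bounded.

**Lemma 1.** In an equilibrium, $V_i(h)$ is at least the value that $i$ obtains if its group plays $C$ from $h$ onward while the other groups follow the profile.

*Proof.* Force the group to play $C$ for $T$ rounds only. By Definition 1 and backward induction, this does not increase its value. Now let $T\to\infty$. ∎

The next lemma uses the truncation argument of Fudenberg and Levine [13].

**Lemma 2.** Fix a pairing rule, and for every history $h$ a closed set $E(h)$ of mixed strategy pairs. Suppose that Table I at $h$ has a Nash equilibrium in $E(h)$ for every choice of later play, also when all payoffs after some round are replaced by zero. Then some equilibrium plays in $E(h)$ at every $h$. In particular, equilibria exist. Moreover, any prescribed equilibria of the subgames with two groups extend to an equilibrium of the whole game.

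*Proof.* Replace the payoffs after round $T$ by zero, and choose Nash equilibria in $E(h)$ by backward induction. There are finitely many histories of each length, so a subsequence of these profiles converges at every history as $T\to\infty$. Discounting makes the values converge as well. The Nash inequalities and membership in $E(h)$ pass to the limit.

For the last assertion, stop the game when two groups remain, take the prescribed values as terminal payoffs, and use the same argument without restrictions. ∎

## III. Coalescence of farsighted agents

Consider $n\ge2$ agents in $\mathbb R^m$ under the following assumptions.

*Assumption 1:* The agents have complete information and a common discount factor $\delta\in[0,1)$, and they play an equilibrium.

*Assumption 2:* They start as singleton groups with distinct states. The diameter of these states is denoted by $d$, and $\bar g=g(d)$.

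*Assumption 3:* There is $a\in(0,1)$ such that $g(\xi)-f(\xi)\ge a\,g(2\xi)$ for all $\xi\ge0$.

The *power payoffs* of [4] are $g(\xi)=\theta\xi^\lambda$ and $f=cg$, with $\theta,\lambda>0$ and $0<c<1$. They satisfy Assumption 3 with $a=(1-c)2^{-\lambda}$.

Under Assumption 3, every payoff of $\mathbb G$ lies in $[0,g(\xi)]$. Whatever the opponent does,
$$\text{playing } C \text{ forces a merger and pays at least } a\,g(2\xi). \tag{1}$$

**Definition 2.** The *delay* $W$ is the number of failed rounds, so that the coalescence time is $K^*=n-1+W$. The *minimax delay* is
$$W^*(n,\delta)=\inf_{\text{pairing rules}}\ \sup_{\text{initial states}}\ \sup_{\text{equilibria}}\ \mathbb E(W).$$
The rules in the infimum may depend on $\delta$, $f$ and $g$.

### A. The pairing of groups

Our rule $\Pi^*$ has three phases. Ties, and the order of the two players, are decided by the agents' labels.

*Phase 1: close pairs.* Fix two agents at distance $d$ and call them *anchors*. While there are $k\ge10$ groups, hold an *ordinary round* as follows.

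- Pair the closest two groups among those that are neither anchors nor resting.
- If this is round $t$, all agents who play in it *rest* in the rounds $t'$ with $t<t'<t+k/10$. A group rests if one of its members does.
- If the round fails, award a *bonus* to $P_2$. If it succeeds, award a bonus to the new group with probability $k^{-3}$.

A group that is awarded a bonus is paired in the next round with the anchor farther from it, even if it is resting. Phase 1 ends after this bonus round, whatever its outcome. It also ends when fewer than ten groups remain and no bonus is due.

*Blocks.* Let $\kappa\ge2$ be the number of groups after Phase 1. At the start of the next round, divide them as follows. While at least five groups are unassigned, form a block from two unassigned groups at maximal distance, together with one further unassigned resting group if there is one. Number these blocks $B_1,\dots,B_\beta$ in the *reverse* order of their creation, where $\beta\ge0$. Between two and four groups are left. Call two of them the *leader* and the *deputy*, and let the others form $B_0$, which may be empty.

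The *current block* is the first block that still has an unabsorbed member. The leader and the deputy keep their names when they absorb other groups.

*Phase 2: the leader.* Pair the leader with the farthest remaining member of the current block. Stop as soon as the leader has played $D$, or all blocks before $B_\beta$ are exhausted. Then add the leader to $B_\beta$.

*Phase 3: the deputy.* Pair the deputy with the farthest remaining member of the current block, until all agents have coalesced.

**Remark 1.** The rule uses neither $\delta$ nor $f$ and $g$. In Phase 1, the bonus makes a failure attractive to $P_2$ but not to $P_1$, which settles who should move. In Phases 2 and 3, the blocks save the largest distances for the end, which makes waiting costly.

We record the properties of the blocks. Put $n_i=|B_0|+\dots+|B_{i-1}|$. Let $R_i$ be the diameter of the states of the leader, the deputy and $B_0,\dots,B_i$ when the blocks are formed.

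- **(B1)** We have $R_0\le\dots\le R_\beta$. Each block has at most three members, except that $B_\beta$ may have four in Phase 3.
- **(B2)** Every game with a member of $B_i$ has distance at most $R_i$, because merged states stay in the convex hull.
- **(B3)** For $i\ge1$, the block $B_i$ contains two groups at distance $R_i$. Its first game therefore has distance at least $R_i/2$.

At most two rounds fail in Phase 1 and at most one in Phase 2. If $W_3$ is the number of failures in Phase 3, then
$$W\le3+W_3. \tag{2}$$

**Lemma 3.** An ordinary round with $k$ groups is well defined, and its distance satisfies $\xi\le6dk^{-1/m}$. Its players do not play again during their rest, except in a bonus round that immediately follows it.

*Proof.* Suppose that round $t'$ starts with $k'$ groups. Round $t'-i$ started with at most $k'+i$ groups. If it was ordinary, the rest that it imposed covers round $t'$ only if $i<(k'+i)/10$, that is, $i<k'/9$. The players of an ordinary round form one group, unless it is the single failed ordinary round. Hence at most $k'/9+1$ groups rest in round $t'$.

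An ordinary round with $k\ge10$ groups therefore has at least $8k/9-3\ge k/2$ eligible groups. The open balls of radius $\xi/2$ around them are disjoint and lie in a ball of radius $3d/2$. Thus $(k/2)\xi^m\le(3d)^m$, which gives the bound on $\xi$.

A resting player of this round is excluded from later ordinary rounds, and hence from their bonus rounds. Suppose that its rest still lasts when the blocks are formed. There are then $k'>0.9k$ groups, of which $s\le k'/9+1$ rest, and
$$k'-3s-2\ge\tfrac23k'-5\ge k/10 .$$
So at least $s$ blocks are created. Each takes a resting group as long as one is unassigned, and therefore all resting groups lie in the last $s$ blocks. The earlier blocks have at least $k'-3s-2\ge k/10$ members, and absorbing them takes at least that many rounds. ∎

### B. Coalescence of farsighted agents: general cases

In Phases 2 and 3, let $j$ denote the number of mergers since the blocks were formed. Block $B_i$ is reached when $j=n_i$. The first step is to show that the deputy can secure, by itself, a fixed fraction of the most that it could ever receive.

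**Lemma 4.** Suppose that Assumptions 1–3 hold and the rule is $\Pi^*$. At a history of Phase 3 with current block $B_b$ and distance $\xi$, the deputy's value is at least $aQ$, where
$$Q=g(2\xi)+\sum_{i>b}\delta^{n_i-j}g(R_i).$$
The expected number of failures before the next merger is at most $4H/a$.

*Proof.* If the deputy always plays $C$, it receives at least $a\,g(2\xi)$ at once, and it reaches $B_i$ exactly $n_i-j$ rounds later. By (1) and (B3), it then receives at least $a\,g(R_i)$. Lemma 1 gives the first assertion.

Let $\tau$ be the number of failures before the next merger. If $\xi=0$, then $\tau=0$, so assume $\xi>0$. All remaining members of $B_b$ lie within distance $\xi$ of the deputy. Hence all remaining games in this block have distance at most $2\xi$. By (B1) and (B2), the deputy's total discounted payoff is at most $4Q\delta^\tau$ on every path. It follows that $\mathbb E(\delta^\tau)\ge a/4$.

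The same inequality holds conditionally after each failure. Therefore
$$\frac a4\,\mathbb E(\tau+1)=\frac a4\sum_{s\ge0}\mathbb P(\tau\ge s)\le\sum_{s\ge0}\mathbb E\big(\mathbf 1_{\{\tau\ge s\}}\delta^{\tau-s}\big)\le H.\qquad ∎$$

Lemma 4 allows a delay of order $H$ for each merger. For patient agents, this delay is in fact paid only a bounded number of times. Put
$$L=\lceil4/a\rceil,\qquad\delta_0=2^{-1/(3L)} .$$

**Theorem 1.** Suppose that Assumptions 1–3 hold and $\delta\ge\delta_0$. Under $\Pi^*$, for all $n$, $m$ and initial states, every equilibrium satisfies
$$\mathbb E(K^*)\le n-1+\frac{139}{a^2(1-\delta)} .$$

*Proof.* Condition on the play in Phases 1 and 2. If $R_\beta=0$, no later round fails, so assume $R_\beta>0$. By Lemma 4, the last block causes at most $16H/a$ failures in expectation.

Let $F$ be the set of failed rounds of Phase 3 in the earlier blocks. It is empty unless the leader played $D$ in some block $B_b$ with $b<\beta$, so assume this. Define
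$$\gamma_i=\delta^{n_i}g(R_i),\qquad\Gamma=\sum_{i>b}\gamma_i .$$

*Step 1: the leader defects only if the last block carries a fixed share of what remains.* Consider the history at which the leader played $D$, and multiply its payoffs by $\delta^j$. Always playing $C$ would have yielded at least $a(\Gamma-\gamma_\beta)$, by (1) and (B3). Playing $D$ yields at most $\gamma_b$ in the present round. The leader then plays only in the last block, where it obtains at most $4\gamma_\beta$. Since $D$ is a best reply, Lemma 1 gives
$$a\Gamma\le\gamma_b+5\gamma_\beta. \tag{3}$$

By (B1), we have $\gamma_{b+i}\ge\delta^{3i}\gamma_b\ge\gamma_b/2$ for $1\le i\le\min\{L,\beta-b\}$. There are two cases.

- If $\beta-b\ge L$, then $\gamma_b\le2\Gamma/L\le a\Gamma/2$, and (3) gives $\Gamma\le10\gamma_\beta/a$.
- If $\beta-b<L$, then $\gamma_b\le2\gamma_\beta$, and (3) gives $\Gamma\le7\gamma_\beta/a$.

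In both cases $\gamma_b\le2\gamma_{b+1}\le2\Gamma$, and so
$$\gamma_b+\Gamma\le30\gamma_\beta/a. \tag{4}$$

*Step 2: this share limits the total delay.* For a round $s$ of Phase 3, let $u_s$ be the deputy's payoff and $V_s$ its value. Let $j_s$ be the number $j$ at the start of that round. By (B1) and (B2), on every path,
$$\sum_s\delta^{j_s}u_s\le4(\gamma_b+\Gamma). \tag{5}$$

For $t\in F$, Lemma 4 gives $\delta^{j_t}V_{t+1}\ge a\gamma_\beta$. For $s>t$, let $\phi(t,s)$ be the number of failures strictly between rounds $t$ and $s$. Since round $t$ fails,
$$j_t+(s-t-1)=j_s+\phi(t,s).$$
For fixed $s$, the numbers $\phi(t,s)$ with $t\in F$ and $t<s$ are distinct nonnegative integers. The event $\{t\in F\}$ is known in round $t+1$, and all terms below are nonnegative. Hence, using (5),
$$a\gamma_\beta\,\mathbb E|F|\le\mathbb E\sum_{t\in F}\delta^{j_t}V_{t+1}=\mathbb E\sum_s\delta^{j_s}u_s\sum_{t\in F,\ t<s}\delta^{\phi(t,s)}\le4H(\gamma_b+\Gamma).$$
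By (4), we get $\mathbb E|F|\le120H/a^2$. Finally, (2) gives
$$\mathbb E(W)\le3+16H/a+120H/a^2\le139H/a^2.\qquad ∎$$

**Remark 2.** This proof uses only the optimality of the leader in Phase 2 and of the deputy in Phase 3. The bound remains true if all other groups follow arbitrary strategies.

An impatient leader may care little about losing its position. For such agents, most mergers must be completed in Phase 1. Define $r\ge0$ and $N$ by
$$g(r)=a\delta\bar g/4,\qquad N=(6d/r)^m .$$
Choose $k_1\ge11$, depending only on $a$, such that for all $k\ge k_1$,
$$k^{-3}\le\frac a8,\qquad\frac{\delta_0^{\,k/10-1}}{1-\delta_0}\le ak^{-3}. \tag{6}$$

**Lemma 5.** Suppose that Assumptions 1–3 hold, the rule is $\Pi^*$, and $0<\delta<\delta_0$. At any ordinary round with $k\ge\max\{k_1,N\}$ groups, the conditional probability that a bonus is awarded is at most $5k^{-3}/a$.

*Proof.* Put $\rho=k^{-3}$. It suffices to show that the round fails with probability at most $4\rho/a$. We may assume $\xi>0$. Lemma 3 and $k\ge N$ give $g(\xi)\le a\delta\bar g/4$.

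A bonus round has distance at least $d/2$. By (1), the awarded group has value at least $a\bar g$ in that round. By (6), all rounds after a player's rest are together worth at most $H\delta^{k/10}\bar g\le a\rho\delta\bar g$, discounted to the present. By Lemma 3, the continuation payoffs in Table I therefore satisfy
$$Y_1\le a\rho\delta\bar g\le X_{CC},X_{CD},X_{DC}\le2\rho\delta\bar g,\qquad Y_2\ge a\delta\bar g. \tag{7}$$

Suppose first that $P_2$ plays $D$ with probability one. Since $g(\xi)-f(\xi)+X_{CD}>Y_1$, player $P_1$ plays $C$, and the round succeeds.

Otherwise, $C$ is a best reply for $P_2$. If $P_1$ plays $D$ with probability $q$, this means
$$q\big(Y_2-g(\xi)+f(\xi)-X_{DC}\big)\le(1-q)\big(X_{CC}-X_{CD}-f(\xi/2)\big)\le2\rho\delta\bar g .$$
By (6) and (7), the bracket on the left is at least $a\delta\bar g/2$. Thus $q\le4\rho/a$, and the round fails with probability at most $q$. ∎

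**Theorem 2.** Suppose that Assumptions 1–3 hold. There is a constant $A$, depending only on $a$, such that under $\Pi^*$, for every $\delta\in[0,1)$, every equilibrium satisfies
$$\mathbb E(K^*)\le n-1+A\Big(\min\{n,N\}+\frac1{1-\delta}\Big).$$
In particular, coalescence occurs with probability one.

*Proof.* Theorem 1 covers $\delta\ge\delta_0$. Let $\delta<\delta_0$, so that $H\le1/(1-\delta_0)$.

If no bonus is awarded, then $\kappa\le9$. If a bonus is awarded at an ordinary round with $k$ groups, then $\kappa\le k$. Each value of $k$ occurs in at most one ordinary round. For $\delta>0$, Lemma 5 therefore gives
$$\mathbb E(\kappa)\le\min\{n,N\}+k_1+\sum_{k\ge10}\frac5{ak^2}\le\min\{n,N\}+k_1+\frac1a .$$
For $\delta=0$ the same bound holds, because $N=\infty$ and $\kappa\le n$. Phase 3 contains fewer than $\kappa$ mergers. By (2) and Lemma 4, we obtain $\mathbb E(W)\le3+(4H/a)\,\mathbb E(\kappa)$, which proves the claim. ∎

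### C. Coalescence of farsighted agents: power payoffs

For power payoffs, no rule improves on the worst-case delay of $\Pi^*$ by more than a constant factor.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, $g(\xi)=\theta\xi^\lambda$ and $f=cg$, where $\theta,\lambda>0$ and $0<c<1$. There are constants $A_1,A_2>0$, depending only on $m$, $\lambda$ and $c$, such that for all $n\ge2$ and $\delta\in[0,1)$,
$$A_1\Big(\min\{n,\delta^{-m/\lambda}\}+\frac1{1-\delta}\Big)\le W^*(n,\delta)\le A_2\Big(\min\{n,\delta^{-m/\lambda}\}+\frac1{1-\delta}\Big).$$
The rule $\Pi^*$ satisfies the upper bound.

*Proof.* Here $N=6^m\big(4/(a\delta)\big)^{m/\lambda}$, so the upper bound follows from Theorem 2.

For the lower bound, fix any pairing rule and put $\eta=\min\{1-c,\ c2^{-\lambda}\}$. Then
$$g(\xi)-f(\xi)\ge\eta g(\xi),\qquad f(\xi/2)\ge\eta g(\xi). \tag{8}$$

*Step 1: the last merger can cause a delay of order $H$.* Choose initial states whose first coordinates are linearly independent over $\mathbb Q$. The state of a group is a rational convex combination of its members' initial states. Hence the last two groups are at some distance $\xi>0$.

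Let both of them play $C$ with probability $p$ in every round. Playing $C$ then yields
$$v(p)=g(\xi)-pf(\xi/2)-(1-p)f(\xi)\le(1-\eta)g(\xi).$$
This profile is an equilibrium with value $v(p)$ if playing $D$ yields the same, that is, if
$$v(p)(1-\delta+\delta p)=p\,g(\xi).$$
The left side is the larger one at $p=0$ and the smaller one at $p=1$, so there is a solution $p\in(0,1)$. It satisfies $p\le(1-\eta)(1-\delta+\delta p)$. Hence $1-p\ge\eta$ and $\eta p\le1-\delta$. The expected number of failures is
$$\frac{(1-p)^2}{p(2-p)}\ge\frac{\eta^3}2H .$$
By Lemma 2, this play extends to an equilibrium of the whole game. Thus $W^*\ge\eta^3H/2$.

*Step 2: long rounds can fail with constant probability.* Call a round *long* if $\xi>0$ and $g(\xi)\ge4\delta\bar g/\eta$. Such a round can exist only if $\delta\le1/2$. Whatever the later play, its continuation payoffs lie between $0$ and $\delta H\bar g\le\eta g(\xi)/2$.

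For either player, let $\alpha$ be the gain from choosing $C$ rather than $D$ against $D$. Let $\alpha'$ be the gain from choosing $D$ rather than $C$ against $C$. By (8), both lie in $[\eta g(\xi)/2,\ 2g(\xi)]$. The player is indifferent when its opponent plays $D$ with probability $\alpha'/(\alpha+\alpha')\ge\eta/8$.

So Table I has a Nash equilibrium in which each player chooses $D$ with probability at least $\eta/8$. By Lemma 2, some equilibrium has this property in every long round. In that equilibrium,
$$\mathbb E(W)\ge\frac{\eta^2}{64}\,\mathbb E(\text{number of long rounds}). \tag{9}$$

*Step 3: a grid forces many long rounds.* Put
$$\ell=\Big\lfloor\min\Big\{n^{1/m},\ \frac1{8\sqrt m}\Big(\frac\eta{4\delta}\Big)^{1/\lambda}\Big\}\Big\rfloor .$$
If $\ell\le1$, then $\min\{n,\delta^{-m/\lambda}\}$ is bounded in terms of $m,\lambda,c$, and Step 1 suffices. So let $\ell\ge2$.

Place one agent at each point of $\{1,\dots,\ell\}^m$. Place the other agents at distinct further points of the ball $O$ of radius $1/8$ around $(1,\dots,1)$. Then $d\le\ell\sqrt m$, and every round with $\xi>1/8$ is long. Consider any play that ends in coalescence, and let $w$ be its number of mergers with $\xi>1/8$.

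Since $O$ is convex, the number of groups outside $O$ never increases. It decreases whenever two such groups merge. There are therefore at most $\ell^m-1$ mergers between two groups outside $O$.

Now take the open balls of radius $1/2$ around the other $\ell^m-1$ grid points. They are disjoint from each other and from $O$. Discard each ball that contains a participant in a merger with $\xi>1/8$, at the start of that round. Also discard the ball containing the final state, if there is one. At most $2w+1$ balls are discarded.

In each remaining ball, the agent starting at the center must leave the ball, and it does so by steps of length at most $1/8$. Its first three mergers involve only groups within distance $3/8$ of the center. These are mergers between groups outside $O$, and different balls give different mergers. Hence
$$3\big(\ell^m-1-(2w+1)\big)\le\ell^m-1,$$
and so $w\ge\ell^m/3-1$.

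If coalescence fails with positive probability, then $\mathbb E(W)=\infty$. Otherwise (9) applies to this count. In either case,
$$W^*\ge\frac{\eta^2}{64}\Big(\frac{\ell^m}3-1\Big).$$
Finally, $\ell^m$ is at least a constant multiple of $\min\{n,\delta^{-m/\lambda}\}$. Combining this bound with Step 1 and $H\ge1$ proves the theorem. ∎

When the dimension may grow with $n$, a small amount of foresight is no longer enough.

**Corollary 1.** In the setting of Theorem 3, let $m\ge n$, and put $a=(1-c)2^{-\lambda}$ and $\eta=\min\{1-c,c2^{-\lambda}\}$.

1. If $\delta\le\eta2^{-\lambda/2}/4$, then $W^*(n,\delta)\ge\eta^2n/128$.
2. If $\delta\ge\delta_0$, then $W^*(n,\delta)\le139H/a^2$.

*Proof.* The second assertion is Theorem 1. For the first, place agent $i$ at the $i$-th unit vector, so that $d=\sqrt2$. Until its first merger, all other groups have $i$-th coordinate zero. That merger has $\xi\ge1$ and is therefore long. Coalescence thus requires at least $n/2$ long rounds, and (9) applies. ∎

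We next compare $\Pi^*$ with the rule that draws each pair uniformly from the present groups.

**Theorem 4.** In the setting of Theorem 3, fix $\delta\in(0,1)$ and put $a=(1-c)2^{-\lambda}$. There is $k_0$, depending only on $\delta$, $\lambda$ and $c$, such that under uniform pairing,
$$\frac{n^2-k_0^2}4\ \le\ \sup_{\text{initial states}}\ \sup_{\text{equilibria}}\mathbb E(K^*)\ \le\ \frac{(n-1)^2}{a(1-\delta)} .$$

*Proof. Upper bound.* Let $\Delta_s$ be the indicator of a merger in round $s$. Suppose that, before the draw in round $t$, there are $k\ge2$ groups with diameter $d'>0$. Take two groups at distance $d'$. One of them has at least $k/2$ groups at distance at least $d'/2$, and it is paired with one of these with probability at least $1/(k-1)$. By (1), its expected value is at least $a\,g(d')/(n-1)$. Each later merger pays it at most $g(d')$, so
$$\mathbb E\Big(\sum_{s\ge t}\delta^{s-t}\Delta_s\,\Big|\,\text{past}\Big)\ge\frac a{n-1}.$$
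This also holds if $d'=0$. Summing over $t\le K^*$ gives $a\,\mathbb E(K^*)/(n-1)\le H(n-1)$.

*Lower bound.* Put $M=n^{3/\lambda}$ and place the agents on a line at $M,M^2,\dots,M^n$. At *level* $k$ the groups are at $M,\dots,M^k$. Call a group at $M^k$ *outer*, and call a group in $[M,M^{k-1}]$ *inner*.

Put $g_k=g(M^k)$. Below, $o(1)$ refers to $k\to\infty$, uniformly in $n\ge k$. A game between inner groups pays at most $g_k/k^3$. A game between an inner and an outer group has $g(\xi)=(1-o(1))g_k$.

If at least $k/2$ groups remain, all in $[M,M^k]$, an agent is drawn with probability at most $8/k$ in each of the next $\lceil k/4\rceil$ rounds. Under any play, its expected value before the draw is then at most
$$H\big(8/k+\delta^{k/4}\big)g_k=o(g_k). \tag{10}$$
By (8), for large $k$, both $(C,D)$ and $(D,C)$ are thus Nash equilibria of Table I when an inner and an outer group meet and at least $k/2+1$ groups remain.

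Prescribe the following play at every level $k\ge k_0$. Two inner groups play $(D,D)$. When the outer group is drawn, it plays $C$ and its partner plays $D$, which leads to level $k-1$. After a deviation in a game of the outer group, or on reaching level $k_0-1$, use any equilibrium. By the preceding paragraph, no deviation in a game of the outer group is profitable. Before the draw at level $k$, an inner agent expects at least
$$\sum_{i\ge0}\delta^i\Big(1-\frac2k\Big)^i\frac2{k^2}(1-o(1))g_k=(1-o(1))\frac{2Hg_k}{k^2}. \tag{11}$$

It remains to punish a merger of two inner groups. By Lemma 2 and (10), the resulting subgame has an equilibrium with the following property. During its first $\lceil\sqrt k\rceil$ rounds, whenever an outer and an inner group meet, the outer one plays $D$ and the inner one plays $C$.

In each of these rounds, a given inner agent joins the outer group with probability at most $(2+o(1))/k^2$. By (10), it then obtains at most $(1-c+o(1))g_k$, including all later payoffs. Games between inner groups contribute at most $Hg_k/k^3$, and the subsequent rounds contribute at most $H\delta^{\sqrt k}g_k$. The agent therefore expects at most
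$$(1-c+o(1))\frac{2Hg_k}{k^2}. \tag{12}$$

An inner group that deviates to $C$ gains at most $g_k/k^3$ at once. By (11) and (12), it loses at least $\delta(c-o(1))\,2Hg_k/k^2$ afterwards. So the profile is an equilibrium if $k_0$ is large enough. Level $k$ lasts $k/2$ rounds in expectation, and summing over $k_0\le k\le n$ proves the lower bound. ∎

## IV. Examples

We use the payoffs $g(\xi)=0.8\xi$ and $f(\xi)=0.6\xi$ from the simulations in [4].

**Example 1.** For myopic agents, the formula of [4] gives $\hat p=0.64$ and an expected delay of $9(n-1)/16$ under every pairing rule. For farsighted agents in the plane, Theorem 3 shows that the minimax delay has order $\min\{n,\delta^{-2}\}+1/(1-\delta)$. For every fixed $\delta\in(0,1)$, the expected delay is bounded in $n$ under $\Pi^*$, and quadratic in the worst case under uniform pairing. Our constants are not optimized, so this comparison concerns large $n$.

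**Example 2.** A fixed order of meetings can be arbitrarily slow. Fix $\delta\in(0,1)$ and an integer $T\ge1$, and put $\varepsilon=\delta^{T+2}/3$. Place agents $1,2,3,4$ at $0,\varepsilon,2\varepsilon,1$. Pair 1 with 2 until they merge, then 3 with 4 until they merge, and then the two remaining groups.

In the last stage, let $\{3,4\}$ always play $C$ and $\{1,2\}$ always play $D$. This is an equilibrium. The middle stage then has the following two equilibria. In both, the cooperating agent would only postpone its payoff by defecting.

- *Outward:* agent 3 always plays $C$ and agent 4 always plays $D$. By cooperating, agent 4 would pay a cost and also reduce its final payoff.
- *Inward:* agent 4 always plays $C$ and agent 3 always plays $D$. By cooperating, agent 3 would pay $0.3(1-2\varepsilon)$ and gain only $0.1\delta(1-2\varepsilon)$.

Let agents 1 and 2 play $(D,D)$ in the first $T$ rounds and $(D,C)$ afterwards. A merger in the first $T$ rounds is followed by the inward equilibrium, and a later merger by the outward one.

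Merging early yields at most $2.4\varepsilon$, while waiting yields at least $0.8\delta^{T+2}=2.4\varepsilon$. After round $T$, a deviation by agent 2 only postpones its payoff. A deviation by agent 1 incurs a cost and shortens the final distance. The profile is therefore an equilibrium, and $K^*=T+3$. The myopic formula gives $3/0.64<5$ for the same system, whatever $T$ is.

## V. Conclusion

We determined the minimax delay of game-based coalescence, up to constant factors, for farsighted agents with power payoffs. It is the sum of two terms. The term $\min\{n,\delta^{-m/\lambda}\}$ counts the mergers whose immediate stakes exceed any future reward. The term $1/(1-\delta)$ is the cost of a single war of attrition. One pairing rule attains this order without knowing the payoffs or the discount factor. The rule does need a coordinator who sees all states. The minimax delay remains open when the coordinator cannot see the states, or when meetings are restricted by a communication graph.
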